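# The Price of Privacy at the Fusion Center: Tight Rates for Non-Convex Learning with Coupled Patient Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods for health records are usually measured against a fusion center that sees all the data. If the trained model must protect the patients, the accuracy of this benchmark is itself unknown. For smooth non-convex objectives with $n$ records and $p$ parameters, a polynomial gap separates the best $(\varepsilon,\delta)$-differentially private algorithms from the lower bound $\sqrt p/(n\varepsilon)$ on the gradient norm. This paper closes the gap for coupled objectives, such as those of graph learning, in which each record has influence $O(1/n)$ but the loss need not be a sum over records. Up to logarithmic factors, the optimal gradient norm is

$$\min\Big\{1,\ \frac{p^{2/3}}{n\varepsilon},\ \Big(\frac{\sqrt p}{n\varepsilon}\Big)^{2/3}\Big\}.$$

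The lower bound holds for a fully trusted center with unlimited computation. For ordinary sums of losses, it holds for every algorithm that depends on the data only through the empirical risk. The proof builds a landscape whose stationary points all reveal many positions in a graph of large girth.

## 1 Introduction

Bi et al. [1] train a graph attention network on patients, doctors and medical services. Their hospitals seek a stationary point of a smooth non-convex loss by combining gradient tracking with the SPIDER estimator [2]. The method is motivated by privacy, and its target is the accuracy of a fusion center that holds the whole graph. A trained model can disclose its data wherever it was computed, however. This paper therefore asks what the fusion center itself can achieve when its output must be differentially private [3].

For sums of Lipschitz and smooth losses, private variance reduction reaches gradient norm $\tilde O((\sqrt p/n\varepsilon)^{2/3})$ [4, 5, 6]. Lowy, Ullman and Wright [7] added a warm start by the exponential mechanism [8]. They obtained $\tilde O(p^{2/3}/n\varepsilon)$ when a near-minimizer lies in a known bounded set, which is better for $p<n\varepsilon$. The lower bound $\tilde\Omega(\sqrt p/n\varepsilon)$ of [4] already holds for convex losses, and [7] describes the optimal rate as a fundamental open problem. We know of no larger lower bound for a trusted center with unlimited computation.

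Graph models have a further feature. A patient influences the embeddings of doctors and services, and through them the predictions for other patients. The loss is then not a sum of one-record terms, and privacy analyses rest on a bound for the total influence of a record, as in [9]. This paper determines the optimal rate under such an influence bound.

The results are the following.

- We prove the lower bound displayed above for every private algorithm. It is the main result, and it shows that non-convexity has a polynomial privacy cost even at a trusted center.
- The method of [4, 7] attains the bound up to logarithms. Thus both the exponent $2/3$ and the factor $p^{2/3}$ are optimal for coupled objectives.
- For sums of one-record losses, the lower bound holds for all algorithms that see only the empirical risk. For algorithms that inspect the individual terms of such a sum, the problem remains open.

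The proof borrows several ideas. Its privacy argument is of the tracing type [10], and is closest to the analysis of top-$k$ selection in [11]. Its geometry is inspired by the graph covers of Arzhantseva, Guentner and Špakula [12], which embed in Hilbert space without being coarsely amenable. We also use Lasry–Lions regularization [13], gated chains as in [14], and von Neumann's alternation of computation and error correction [15].

## 2 Private Learning on a Patient Graph

A dataset is a list $S\in\mathcal Z^n$ of patient records. It determines an objective $f_S:\mathbb R^p\to\mathbb R$, and the task is to find $x$ with small $\|\nabla f_S(x)\|$.

### 2.1 Data Coupling

For a differentiable map $g$ with values in a normed space, write

$$\|g\|_*=\max\{\sup\|g\|,\ \sup\|Dg\|,\ \mathrm{Lip}(Dg)\}.$$

Two datasets are *neighbors* if they differ in at most one record.

**Definition 1. Coupled Objective.** A family $(f_S)_{S\in\mathcal Z^n}$ is a coupled objective if $\|f_S-f_{S'}\|_*\le 1/n$ for all neighbors $S,S'$.

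Up to constant factors, this covers averages of bounded, Lipschitz, smooth losses over records or over pairs of records. It also covers a smooth readout of a doctor embedding that is an attention-weighted mean of $n$ patient messages, provided the scores, messages and readout are bounded together with their first three derivatives. A data-independent regularizer may be added.

### 2.2 Data Privacy

**Definition 2. Private Fusion Center.** A randomized map $\mathcal A:\mathcal Z^n\to\mathbb R^p$ is $(\varepsilon,\delta)$-private if
$$\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$$
for all neighbors $S,S'$ and all measurable $E$.

The center knows the family $(f_S)$ and all the records. Only its final output is constrained. For datasets that differ in $t$ records, the definition gives the same inequality with parameters $(t\varepsilon,\,te^{t\varepsilon}\delta)$.

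## 3 The Optimal Rate of the Fusion Center

The hard objective has $K$ labels with about $p/K$ coordinates each. Each label costs as much privacy as a full $p$-dimensional gradient. A single workspace, shared by all labels, ensures that the gradient is large whenever some label is wrong.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.1 Vertex Embedding

Let $K=2^J$ and $h$ be large powers of two, and set $h_j=2^{-j}Kh$ for $0\le j\le J$. We give $\mathbb R^{h_j}$ the inner product $\langle w,w'\rangle=h_j^{-1}\sum_i w_iw_i'$. This only rescales the coordinates, and it makes sign vectors have norm one.

Lemma 2 provides a 500-regular graph $\Gamma$ of large girth and codes $c_j(v)\in\{\pm1\}^{h_j}$ for its vertices. Crossing an edge flips one coordinate of each code, and
$$c_{j+1}(v)=\mathrm{par}(c_j(v)),\qquad \mathrm{par}(w)_i=\sin\frac{\pi w_{2i-1}}2\,\sin\frac{\pi w_{2i}}2. \tag{1}$$

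The map $\mathrm{par}$ halves the dimension but amplifies errors, so errors must be corrected at every level. The obvious potential $\|w-c_j(a)\|^2$ is too sensitive: its gradient changes by order $h_j^{-1/2}$ when $a$ moves along an edge. Lemma 3 uses the local tree structure to build a *corrector* $P_{j,a}$ that pulls toward $c_j(a)$ and changes by only $O(1/h_j)$. It also gives a *gate* $Q_{j,a}$, which equals one near $c_j(a)$ and zero far from it.

### 3.2 The Hard Objective

Fix a smooth bounded function $s:\mathbb R\to\mathbb R$ with $s(t)=t$ on $[-5,5]$, with $0\le s'\le1$, and with bounded $s''$. It acts on vectors coordinatewise. Let
$$B(w)=2s(\|w\|/2)\frac{w}{\|w\|},\qquad H(w)=\begin{cases}\|w\|^2/2,&\|w\|\le10,\\ 10\|w\|-50,&\|w\|>10.\end{cases}$$
Then $B(w)=w$ for $\|w\|\le10$, and $\|DB\|\le1$ everywhere.

The variable $x$ consists of workspace registers $w_j\in\mathbb R^{h_j}$ for $0\le j<J$ and labels $u_1,\dots,u_K\in\mathbb R^h$. Its dimension is less than $3Kh$.

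The data of block $k$ are a *hint* $y_k\in\mathbb R^{h_0}$ with $\|y_k\|\le1$ and functions $P^k_j,Q^k_j$ for $0\le j\le J$. We say that the block has *anchor* $a_k$ if these functions are $P_{j,a_k}$ and $Q_{j,a_k}$. With $w_J$ standing for $u_k$, define
$$g_k(x)=-\langle B(w_0),y_k\rangle+\sum_{j=0}^{J-1}\Big[A\,P_j^k(w_j)-Q_j^k(w_j)\,\langle s(w_{j+1}),\mathrm{par}(w_j)\rangle\Big]. \tag{2}$$

The workspace is assigned to the first wrong label by the weights
$$\sigma_k(\beta)=\sin^2\beta_k\prod_{i<k}\cos^2\beta_i,\qquad \beta_k=\frac\pi2\big(1-Q_J^k(u_k)\big).$$
The objective, before scaling, is
$$F(x)=\sum_{j<J}H(w_j)+\sum_{k=1}^K\big[H(u_k)+A'J\,P_J^k(u_k)\big]+\sum_{k=1}^K\sigma_k(\beta)\,g_k(x). \tag{3}$$
Here $A$ and $A'$ are large absolute constants. Lemma 4 shows that all $K$ labels are correct at every approximate stationary point. Lemma 5 stores the hints and anchors in $n$ records.

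### 3.3 Private Training

We normalize the problem as follows.

**Assumption 1.** For every $S$:

1. $f_S(0)-\inf f_S\le1$;
2. $f_S$ and $\nabla f_S$ are 1-Lipschitz.

Algorithm 1 is a full-batch form of the method of [4, 7]. Its parameters are
$$\ell=\log\frac1\delta,\qquad \psi=\min\Big\{1,\frac{p\log n}{n\varepsilon}\Big\},\qquad \alpha=C\Big(\frac{(\psi p\ell)^{1/3}}{(n\varepsilon)^{2/3}}+\frac{\sqrt{p\ell}}{n\varepsilon}\Big).$$

---

**Algorithm 1.** Private SPIDER with a warm start

1. If $\alpha\ge1$, return $0$. Otherwise set $\tilde f(x)=f_S(x)+\alpha(\sqrt{1+\|x\|^2}-1)$, $q=\lceil1/\alpha\rceil$ and $T=\lceil\psi/\alpha^2\rceil$.
2. If $\psi=1$, set $x_0=0$. Otherwise draw $x_0$ from a smallest $(1/n)$-net of the ball of radius $2n$, with probability proportional to $\exp(-\varepsilon n\tilde f(x_0)/4)$.
3. For $t=0,\dots,T-1$:
   - if $q$ divides $t$, set $v_t=\nabla\tilde f(x_t)+\mathcal N(0,\alpha^2I/p)$;
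   - otherwise set $v_t=v_{t-1}+\nabla\tilde f(x_t)-\nabla\tilde f(x_{t-1})+\mathcal N(0,\alpha^2I/(pq))$;
   - set $x_{t+1}=x_t-\alpha v_t/\|v_t\|$.
4. Return a uniformly random one of $x_0,\dots,x_{T-1}$.

---

**Theorem 1 (Optimal rate).** Let $0<\varepsilon\le1$, $0<\delta\le1/n$ and $\min\{p,n\varepsilon\}\ge C$. Put
$$\alpha_*=\min\Big\{1,\ \frac{p^{2/3}}{n\varepsilon},\ \Big(\frac{\sqrt p}{n\varepsilon}\Big)^{2/3}\Big\}.$$

(a) There is a coupled objective satisfying Assumption 1, with $\mathcal Z$ finite, such that every $(\varepsilon,\delta)$-private $\mathcal A$ has
$$\max_S\ \mathbb E\|\nabla f_S(\mathcal A(S))\|\ge\frac{c\,\alpha_*}{\log n}.$$

(b) For every coupled objective satisfying Assumption 1, Algorithm 1 is $(\varepsilon,\delta)$-private, and its expected gradient norm is at most $C\alpha_*\log^{2/3}(1/\delta)$.

The proof is in Appendix B.

## 4 Comparisons

### 4.1 Comparisons with Earlier Bounds

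Table 1 shows the size of the gap that is closed. The two regimes of $\alpha_*$ meet at $p=n\varepsilon$.

**Table 1.** Gradient norm for coupled objectives at $\varepsilon=1$, without logarithmic factors.

| Bound | $p=n^{1/2}$ | $p=n$ | $p=n^{3/2}$ |
|---|---|---|---|
| Lower bound from convex losses [4] | $n^{-3/4}$ | $n^{-1/2}$ | $n^{-1/4}$ |
| Upper bound by the method of [4, 7] | $n^{-2/3}$ | $n^{-1/3}$ | $n^{-1/6}$ |
| **Lower bound, Theorem 1** | $n^{-2/3}$ | $n^{-1/3}$ | $n^{-1/6}$ |

### 4.2 Comparisons with Sums of Losses

In the setting of [4, 7], a dataset consists of $n$ losses, each 1-Lipschitz with a 1-Lipschitz gradient. Call an algorithm *risk-based* if its output distribution depends only on the average of these losses. Examples are full-batch noisy gradient methods, Algorithm 1, and exponential mechanisms on the risk or on its gradient norm.

**Corollary 1.** Take parameters as in Theorem 1. Every $(\varepsilon,\delta)$-private risk-based algorithm has expected gradient norm at least $c\alpha_*/\log n$ on some dataset whose average satisfies Assumption 1.

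*Proof.* Take the objective of Theorem 1(a). For neighbors $S,S'$, put $f=f_S/2$ and $f'=f_{S'}/2$. The lists $(f,\dots,f)$ and $(f,\dots,f,f+n(f'-f))$ are admissible neighboring datasets, and their averages are $f$ and $f'$. Running the algorithm on $f_S/2$ is therefore private as a function of $S$, so Theorem 1(a) applies. ∎

For $p\ge n\varepsilon$, Algorithm 1 skips the warm start and needs no bound on differences of function values. Corollary 1 is then tight up to logarithms.

### 4.3 Comparisons with Decentralized Training

A fusion center can simulate any protocol among hospitals. Theorem 1(a) therefore applies to every protocol whose released model satisfies Definition 2, on any network and with any number of rounds.

One step of message passing already creates enough coupling. Let each record consist of a slot in $[n]$ and a letter, and give a slot a default letter unless exactly one record claims it. Replacing a record changes at most two slots. After division by two, the hard objective is thus a coupled objective that depends only on the mean of one-hot patient features at a shared doctor node. Its readout is specially constructed, so the theorem is a worst-case statement and does not concern the particular network of [1].

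## 5 Conclusion

We have determined, up to logarithmic factors, how well a trusted fusion center can privately find stationary points of coupled non-convex objectives. When $p\ge n\varepsilon$, a noisy form of the SPIDER estimator is optimal. When $p<n\varepsilon$, one global warm start gives all the possible gain.

It remains open whether sums of one-record losses admit a better rate. By Corollary 1, an algorithm that improves polynomially on $\alpha_*$ must use more than their sum.

## References

[1] L. Bi, Y. Wang, F. Zhang, Z. Liu, Y. Cai, E. Zhao. FD-GATDR: A federated-decentralized-learning graph attention network for doctor recommendation using EHR. arXiv:2207.05750, 2022.

[2] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[3] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

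[4] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

[5] H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.

[6] T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.

[7] A. Lowy, J. Ullman, S. J. Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. ICML, 2024.

[8] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[9] A. Daigavane et al. Node-level differentially private graph neural networks. arXiv:2111.15521, 2021.

[10] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[11] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

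[12] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. Geom. Funct. Anal. 22, 2012.

[13] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math. 55, 1986.

[14] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.

[15] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. Automata Studies, 1956.

[16] N. Alon, J. Spencer. The Probabilistic Method. Wiley, 4th edition, 2016.

[17] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

## A Supporting Lemmas

A *cover* of a graph is a graph that maps onto it, bijectively on the edges at each vertex. Every finite connected graph has finite connected covers of arbitrarily large girth. This standard fact follows from the residual finiteness of free groups.

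**Lemma 1 (Edge types).** Give independent random types to the edges of a finite graph of maximum degree at most $\Delta$. Suppose each subtree with $t\ge1$ edges has one bad event, determined by the types of its edges, of probability at most $(40\Delta)^{-t}$. Then with positive probability no bad event occurs.

*Proof.* The local lemma [16] gives the conclusion if there are weights $x_E\in(0,1)$ with $\Pr[E]\le x_E\prod_{E'}(1-x_{E'})$, where $E'$ ranges over the other events that share an edge with $E$.

Give a subtree with $t$ edges the weight $(20\Delta)^{-t}$. At most $(2e\Delta)^t$ such subtrees contain a given edge, so the total weight at each edge is below $1/2$. The product is therefore at least $2^{-t}$, which suffices. ∎

**Lemma 2 (Vertex codes).** For each $\gamma\in(0,1/4]$ there is a power of one half $\kappa=\kappa(\gamma)$ with the following property. For all $K$ and $h$ there are a finite connected 500-regular graph $\Gamma$ of girth greater than $h_0$ and codes $c_j$ satisfying (1), such that:

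(a) crossing an edge flips exactly one coordinate of $c_j$, called the level-$j$ type of the edge;

(b) every subtree with $t\le\kappa h_j$ edges has at least $(1-\gamma)t$ distinct level-$j$ types.

*Proof.* Start with a 500-regular graph of girth greater than $h_0$. Give its edges independent uniform types $\tau\in[h_0]$, and let the level-$j$ type be $\lceil\tau/2^j\rceil$.

For a subtree with $t\le\kappa h_0$ edges, it suffices to obtain (b) at the largest $j$ with $t\le\kappa h_j$. Expose its edges one at a time. Each repeats an earlier level-$j$ type with conditional probability at most $\kappa$. So (b) fails with probability at most $2^t\kappa^{\gamma t}$, and Lemma 1 applies when $\kappa$ is small.

Now attach a vector in $\{\pm1\}^{h_0}$ to each vertex in all possible ways, and let an edge of type $\tau$ flip coordinate $\tau$. Let $\Gamma$ be a component of this cover. Let $c_0$ be the attached vector, and define the other codes by (1). Subtrees with at most $h_0$ edges project injectively, so (b) is preserved. ∎

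We now fix the absolute constants
$$r_i=\tfrac14\,100^{\,i-4}\ \ (1\le i\le4),\qquad \eta=(r_1/10)^2,\qquad \gamma=\eta^2/800,\qquad \rho=r_2\sqrt\kappa/5.$$
From here on, $h$ exceeds a sufficiently large absolute constant.

**Lemma 3 (Slowly varying correctors).** For each level $j$ and vertex $a$ there are functions $P_{j,a},Q_{j,a}:\mathbb R^{h_j}\to[0,1]$ with the following properties, where $z=w-c_j(a)$.

(a) $\langle\nabla P_{j,a}(w),z\rangle\ge0$ for all $w$. It is at least $c\|z\|$ when $\rho\le\|z\|\le100\rho$.

(b) $Q_{j,a}(w)=1$ when $\|z\|\le\rho$, and $Q_{j,a}(w)=0$ when $\|z\|\ge100\rho$.

(c) $\|P_{j,a}\|_*,\|Q_{j,a}\|_*\le C$. For adjacent $a,a'$,
$$\|P_{j,a}-P_{j,a'}\|_*+\|Q_{j,a}-Q_{j,a'}\|_*\le C/h_j.$$

*Proof.* Put $R=\kappa h_j/100$ and $\varphi=5c_j/\sqrt\kappa$. We work in these rescaled coordinates, so that $z=w-\varphi(a)$ and the radii $\rho,100\rho$ become $r_2,r_3$.

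By Lemma 2, a path with $t\le100R$ edges has at least $(1-2\gamma)t$ types that occur exactly once. Hence
$$\frac{\mathrm{dist}(v,b)}{2R}\le\|\varphi(v)-\varphi(b)\|^2\le\frac{\mathrm{dist}(v,b)}R\qquad\text{if }\mathrm{dist}(v,b)\le100R. \tag{4}$$
Two edge-disjoint paths within distance $25R$ of $a$ lie in a subtree with at most $100R$ edges. They share at most $100\gamma R$ types. So the increments $g,g'$ of $\varphi$ along them satisfy
$$|\langle g,g'\rangle|\le100\gamma=\eta^2/8. \tag{5}$$

*Step 1: attraction to the tree.* For a distribution $\mu$ on the vertices within distance $20R$ of $a$, write $\bar\varphi=\mathbb E_\mu\varphi$. Define
$$W_a(w)=\min_\mu\Big\{\|w-\bar\varphi\|^2+\tfrac12\mathbb E_\mu\|\varphi-\bar\varphi\|^2\Big\}
=\min_\mu\Big\{\tfrac12\|2w-\bar\varphi\|^2+\tfrac12\mathbb E_\mu\|\varphi\|^2\Big\}-\|w\|^2.$$
The last minimum is the Moreau envelope of a convex function, evaluated at $2w$. So the optimal $\bar\varphi$ is unique and 2-Lipschitz in $w$, and $\nabla W_a=2(w-\bar\varphi)$. Comparison with the point mass at $a$ gives
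$$\|w-\bar\varphi\|^2\le W_a(w)\le\|z\|^2.$$

By first-order optimality, each vertex $b$ in the support of an optimal $\mu$ minimizes $\|2w-\bar\varphi-\varphi(b)\|$. At $b=a$ this quantity is at most $2\|z\|$. Every support vertex therefore satisfies
$$\|\varphi(b)-\varphi(a)\|\le4\|z\|. \tag{6}$$
If $\|z\|\le1/2$, then (4) gives $\mathrm{dist}(a,b)\le8R$.

For a neighbor $a'$ of $a$, apply the same argument to distributions on the union of the two balls of radius $20R$. The optimum is supported in their intersection. Thus
$$W_a(w)=W_{a'}(w)\qquad\text{whenever }\|z\|\le1/2. \tag{7}$$

*Step 2: attraction along the tree.* Let $m=\lfloor\eta R\rfloor$, and consider $v$ with $1\le\mathrm{dist}(a,v)\le m+1$. Say that $b$ is *behind* $v$ if $\mathrm{dist}(v,b)\le10R$ and the geodesic from $a$ to $b$ passes through $v$. Put $g_{vb}=\varphi(b)-\varphi(v)$ and
$$\mathcal C_v=\{w:\langle w-\varphi(v),g_{vb}\rangle\le\eta\text{ for all }b\text{ behind }v\}.$$
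This polyhedron depends on $a$ only through the edge at $v$ that leads toward $a$. Define
$$D_a(w)=\frac1{m-1}\sum_{v:\ 2\le\mathrm{dist}(a,v)\le m}\mathrm{dist}(w,\mathcal C_v)^2.$$

Let $\|z\|\le1$, and let $v$ range over one sphere about $a$. Paths behind different vertices of the sphere are edge-disjoint.

Let $\nu_v$ be $w$ minus its projection onto $\mathcal C_v$. Then $\nu_v=\sum_bt_{vb}g_{vb}$ with $t_{vb}\ge0$, where only constraints active at the projection occur. For these, (5) gives $\langle z-\nu_v,g_{vb}\rangle\ge\eta/2$. Set $G=\sum_v\|\nu_v\|^2$ and $t=\sum_{v,b}t_{vb}$. Using (5) again,
$$G+\frac{\eta t}2\le\Big\langle z,\sum_v\nu_v\Big\rangle\le\|z\|\sqrt{G+\eta^2t^2/8}\le\|z\|\sqrt G+\frac{\eta t}2.$$
Hence $G\le\|z\|^2$. The gradient of $\mathrm{dist}(w,\mathcal C_v)^2$ is $2\nu_v$, so averaging over the spheres gives
$$0\le D_a\le\|z\|^2,\qquad\langle\nabla D_a,z\rangle\ge2D_a. \tag{8}$$

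Suppose that $w\notin\mathcal C_v$ for $N$ vertices of one sphere. Choose a violated constraint for each. It satisfies $\langle z,g_{vb}\rangle\ge\eta/2$, and summing gives
$$(N\eta/2)^2\le10N+N^2\eta^2/8.$$
So $N\le80/\eta^2$.

Along any segment, the gradient of each term is 2-Lipschitz, and its derivative vanishes almost everywhere on $\mathcal C_v$. Consequently, any signed sum of terms from one sphere has $\|\cdot\|_*\le C$ on the ball $\|z\|\le1$.

Replacing $a$ by a neighbor $a'$ leaves $\mathcal C_v$ unchanged for $v\ne a,a'$. It adds or removes terms only on the spheres of radii $1,2,m,m+1$. On the same ball we obtain
$$\|D_a\|_*\le C,\qquad\|D_a-D_{a'}\|_*\le C/R. \tag{9}$$

*Step 3: the sum points inward.* Let $V_a=W_a+200D_a$. Then $V_a\le201\|z\|^2$ for $\|z\|\le1/2$. We claim that
$$V_a\ge\|z\|^2/4\quad\text{and}\quad\langle\nabla V_a,z\rangle\ge\|z\|^2\qquad\text{for }r_1\le\|z\|\le1/2. \tag{10}$$

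If $\langle z,\bar\varphi-\varphi(a)\rangle\le\|z\|^2/2$, then $\langle w-\bar\varphi,z\rangle\ge\|z\|^2/2$. In this case $W_a$ alone satisfies both inequalities, and (8) preserves them.

Otherwise some support vertex $b$ has $\langle z,\varphi(b)-\varphi(a)\rangle>\|z\|^2/2$. Since $\|z\|\ge10\sqrt\eta$, (4) gives $\mathrm{dist}(a,b)>m$. For each $v$ on the geodesic from $a$ to $b$ with $2\le\mathrm{dist}(a,v)\le m$, the bounds (4)–(6) give
$$\langle w-\varphi(v),g_{vb}\rangle-\eta\ge\tfrac12\|z\|^2-\sqrt\eta\,\|z\|-2\eta\ge0.38\|z\|^2,\qquad\|g_{vb}\|\le4.1\|z\|.$$
Thus $\mathrm{dist}(w,\mathcal C_v)\ge\|z\|/11$, and so $D_a\ge\|z\|^2/121$. Now (10) follows from (8), from $W_a\ge0$, and from $\langle\nabla W_a,z\rangle\ge-2\|z\|^2$.

*Step 4: truncation.* Choose two smooth functions with values in $[0,1]$.

- The function $\chi_P$ is nondecreasing. It equals zero up to $201r_1^2$ and one from $r_4^2/4$ on, and its derivative is positive on $[r_2^2/4,\,201r_3^2]$.
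- The function $\chi_Q$ equals one up to $201r_2^2$ and zero from $r_3^2/4$ on.

Set $P_{j,a}=\chi_P(V_a)$ and $Q_{j,a}=\chi_Q(V_a)$ for $\|z\|\le1/2$. By (10), both are constant for $1/4\le\|z\|\le1/2$, and we extend them by these constants.

Parts (a) and (b) follow from Step 3. Part (c) follows from (7), (9) and the chain rule, because $\|\varphi(a)-\varphi(a')\|\le R^{-1/2}$ is small. ∎

**Lemma 4 (The landscape).** For suitable absolute constants $A,A'$, the function (3) has the following properties whenever all $P_j^k,Q_j^k$ take values in $[0,1]$ and obey the first bound of Lemma 3(c).

(a) $F$ and $\nabla F$ are $CJK$-Lipschitz, and $F(0)-\inf F\le CJK$.

(b) Changing every hint by at most $t$ changes $F$ by at most $Ct$ in $\|\cdot\|_*$. Changing the functions of one block by at most $t$ in $\|\cdot\|_*$ changes $F$ by at most $CJt$.

(c) Suppose each block $k$ has an anchor $a_k$ with $\|y_k-c_0(a_k)\|\le\rho$. If $\|\nabla F(x)\|<\rho$, then $\|u_k-c_J(a_k)\|<\rho$ for every $k$.

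*Proof.* For complex $\beta$,
$$\sum_k|\sigma_k(\beta)|\le\prod_k\big(|\sin\beta_k|^2+|\cos\beta_k|^2\big)=\prod_k\cosh(2\,\mathrm{Im}\,\beta_k)\le e^{2\|\mathrm{Im}\,\beta\|_2^2}.$$
By Cauchy's estimates, the map $\sigma:\ell_2^K\to\ell_1^K$ and its first three derivatives are bounded on $\mathbb R^K$, uniformly in $K$. The coordinates of $\beta$ depend on disjoint blocks of $x$, so $D\beta$ is bounded and Lipschitz with absolute constants. Hence $\|\sigma\circ\beta\|_*\le C$.

The function $\langle s(w_{j+1}),\mathrm{par}(w_j)\rangle$ is an average of fixed smooth functions of disjoint triples of coordinates. With our normalized inner products, it has $\|\cdot\|_*\le C$. So $(g_k)_k$, as a map into $\ell_\infty^K$, has $\|\cdot\|_*\le CJ$. The product rule gives
$$\Big\|\sum_k\sigma_kg_k\Big\|_*\le CJ, \tag{11}$$
with a constant independent of $A'$. This proves (a), since $H\ge0$ and $H(0)=0$.

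For (b), changing the hints changes $(g_k)_k$ by at most $Ct$, because $\|B\|_*\le C$. Changing the functions of one block changes $\sigma\circ\beta$ by at most $Ct$. It changes $(g_k)_k$ and the term $A'JP_J^k$ by at most $CJt$. The product rule gives both claims.

For (c), take $A'$ large. If $\rho\le\|u_k-c_J(a_k)\|\le100\rho$, then Lemma 3(a) and (11) give $\|\nabla_{u_k}F\|\ge cA'J-CJ-10\ge1$. So each label is either *correct*, with error below $\rho$, or *wrong*, with error above $100\rho$.

Suppose that $k$ is the first wrong label. By Lemma 3(b), near $x$ we have $\sigma_k=1$ and all other weights vanish. Write $w_J=u_k$ and $z_j=w_j-c_j(a_k)$. We show by induction that $\|z_j\|<\rho$ for all $j\le J$, which contradicts the choice of $k$.

First, the range $\rho\le\|z_j\|\le100\rho$ is impossible. For $j=J$ this was just shown. For $j<J$, the corrector contributes a gradient of norm at least $cA$. All other contributions to $\nabla_{w_j}F$ are bounded independently of $A$, and we choose $A$, before $A'$, to dominate them.

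Next, suppose that $\|z_j\|>100\rho$. The term gated by $Q_j^k$, if present, vanishes near $x$, and the corrector has nonnegative derivative along $z_j$. The remaining gradient is $\nabla H(w_j)-d$, where
$$d=DB(w_0)^{\mathsf T}y_k\quad(j=0),\qquad d=s'(w_j)\odot\mathrm{par}(w_{j-1})\quad(j\ge1).$$
For $j\ge1$ we used the induction hypothesis, which makes the preceding gate equal to one. In both cases $\|d\|\le1$.

- If $\|w_j\|>10$, then $\langle\nabla H(w_j)-d,z_j\rangle\ge10(\|w_j\|-1)-\|z_j\|\ge7\|z_j\|$.
- If $\|w_j\|\le10$, then $\|d-c_j(a_k)\|\le4\rho+\|z_j\|/4$. For $j=0$ this holds because $d=y_k$. For $j\ge1$, the map $\mathrm{par}$ is $\pi$-Lipschitz, and $s'$ differs from one only in coordinates where $|z_{j,i}|>4$. Hence $\langle w_j-d,z_j\rangle\ge\|z_j\|(\tfrac34\|z_j\|-4\rho)\ge70\rho\|z_j\|$.

Both cases contradict $\|\nabla F(x)\|<\rho$. ∎

**Lemma 5 (Storing a graph in records).** Let $X$ be a finite connected graph of maximum degree at most $\Delta$, where $\Delta\ge4$, and let $N\ge1$. There is a finite cover $\tilde X$ whose vertices are distinct words of length $N$, with adjacent words differing in one letter, that has the following property.

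Let $\Phi$ map the vertices of $X$ to a normed space, with $\|\Phi\|\le M_0$ and with differences at most $M_1$ across edges. Then the lift of $\Phi$ extends to all words, over any alphabet that contains the letters used. The extension takes values in $\mathrm{conv}(\Phi(X)\cup\{0\})$, and changing one letter changes it by at most
$$C\Big(M_1+\frac{M_0\Delta}N\Big)\log\Delta.$$

*Proof.* Put $\lambda=\log_2\Delta$ and $t_0=\lfloor N/(160^2\Delta)\rfloor$. Take a cover $X_0$ of girth greater than $N$, and give its edges independent uniform types in $[N]$. A path with $t\le t_0$ edges has fewer than $t/\lambda$ types with probability at most
$$2^t(t/N)^{t(1-1/\lambda)}\le2^t\,160^{-t}\,(2/\Delta)^t=(40\Delta)^{-t}.$$
By Lemma 1, we can fix types for which no such path exists.

*The words.* Fix a vertex $b_0$ of $X_0$. A vertex of $\tilde X$ is an edge set of $X_0$ whose set of odd-degree vertices is $\{b_0\}\triangle\{b\}$ for some $b$. It lies above $b$, and its neighbors are obtained by adding or removing one edge at $b$. This is the mod-2 homology cover used in [12]. The $i$-th letter of the vertex is the set of its edges of type $i$.

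The symmetric difference of two such edge sets either contains a cycle or is a single path. In the first case the cycle is longer than $t_0$. In the second case the path lifts to a path between the two vertices. Hence the Hamming distance satisfies
$$d_H(v,v')\ge\min\{\mathrm{dist}(v,v'),t_0\}/\lambda. \tag{12}$$

*The extension.* Let $\Lambda=t_0/(100\lambda)$. If $\Lambda<2$, extension by zero has the stated bound, so assume $\Lambda\ge2$. Regard $\tilde X$ as a metric graph with unit edges, and extend $\Phi$ linearly along them.

For a word $z$, let $v_0$ be a nearest vertex in Hamming distance and put $d(z)=d_H(z,v_0)$. Suppose that $d(z)\le\Lambda$, and define
$$G_z(\xi)=\max_{v:\ d_H(z,v)\le3d(z)}\big\{\mathrm{dist}(\xi,v)-2\lambda\,d_H(z,v)\big\}.$$
If $d_H(z,v)\le5\Lambda$, then (12) gives $\mathrm{dist}(v,v_0)\le\lambda(d_H(z,v)+d(z))$. This has two consequences. All these vertices lie in a ball about $v_0$ that is an isometrically embedded tree. Moreover, those with $d_H(z,v)\ge3d(z)$ may be added to the maximum without changing it, because the term of $v_0$ dominates theirs.

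On a tree, the maximum of two functions of the form $\mathrm{dist}(\cdot,v)+\text{const}$ has the same form. Either one dominates, or the new center is the point between the old centers where the two agree. So on this tree,
$$G_z=\mathrm{dist}(\cdot,r(z))+\text{const}$$
for a unique point $r(z)$ in the convex hull of the vertices used. If $z$ is a vertex, then $r(z)=z$.

Let $z,z'$ differ in one letter, with $d(z),d(z')\le\Lambda$. Both maxima may be taken over the set $\{v:d_H(z,v)\le4\Lambda\}$, so $|G_z-G_{z'}|\le2\lambda$. Evaluating at the two centers gives $\mathrm{dist}(r(z),r(z'))\le2\lambda$.

Define the extension as $(1-2d(z)/\Lambda)_+\Phi(r(z))$, and as zero when $d(z)>\Lambda$. Changing one letter changes it by at most $2\lambda M_1+2M_0/\Lambda$. ∎

## B Proof of Theorem

### B.1 The Lower Bound

We first treat the range
$$C_0\sqrt p\le n\varepsilon\le p, \tag{13}$$
where $C_0$ is a large absolute constant. Choose powers of two $K,h$ with
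$$K\le\frac{(n\varepsilon)^{2/3}}{p^{1/3}}<2K,\qquad\frac p{6K}<h\le\frac p{3K}.$$
Then $K\le(n\varepsilon)^{1/3}$, and both $K$ and $h$ are large. Coordinates beyond those of (3) are unused. Put
$$L=\Big\lfloor\frac{\sqrt K}{100\varepsilon}\Big\rfloor\ge1,\qquad L'=\Big\lfloor\frac1\varepsilon\Big\rfloor.$$

*Step 1: states and moves.* Orient the edges of $\Gamma$ arbitrarily. A *state* is a tuple $\theta=(e_k,i_k)_{k\le K}$, where $e_k$ is an edge and $i_k\in\{0,\dots,L\}$. The *position* of block $k$ is the point at fraction $i_k/L$ along $e_k$. Its hint $y_k$ is the linear interpolation of $c_0$ at that position, and its anchor $a_k$ is the tail of $e_k$. Since $\|y_k-c_0(a_k)\|\le2/\sqrt{h_0}\le\rho$, Lemma 4(c) applies to every state.

On $\{0,\dots,L\}$, let $\iota_0$ swap the pairs $(0,1),(2,3),\dots$, and let $\iota_1$ swap $(1,2),(3,4),\dots$. Unmatched points stay fixed. Identify $1,\dots,K$ with distinct nonzero vectors of $\mathbb F_2^{J+1}$. For $\xi\in\mathbb F_2^{J+1}$, the *joint move* $\xi$ applies $\iota_{\langle\xi,k\rangle}$ to each $i_k$. Every joint move is an involution. For uniform $\xi$, the choices made in the blocks are uniform and pairwise independent.

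Let $X_1$ be the graph on states whose edges are:

- the joint moves;
- a change of one $i_k$ by one;
- a replacement of one pair $(e_k,i_k)$ by another pair with the same position.

This graph is connected and has degree at most $504K$. Let $X_2$ be $\Gamma$ with every edge divided into $L'$ pieces.

*Step 2: the coupled objective.* Apply Lemma 5 to $X_1$ with $\lfloor n/2\rfloor$ records. Take $\Phi=(y_k)_k$, with the maximum of the block norms. Then $M_0=1$ and $M_1=2/(L\sqrt{h_0})$. Replacing one of these records changes each hint by at most
$$CJ\Big(\frac{\varepsilon}{\sqrt{Kp}}+\frac Kn\Big)\le\frac{CJK}n,$$
where we used $n\varepsilon<(2K)^{3/2}\sqrt p$.

Next, give each block its own $\lfloor n/(2K)\rfloor$ records and apply Lemma 5 to $X_2$. Take $\Phi(a)=(P_{j,a},Q_{j,a})_j$, interpolated linearly along edges, with the maximum of the norms $\|\cdot\|_*$. By Lemma 3(c), replacing one of these records changes the functions of that block by at most
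$$C\Big(\frac1{L'h}+\frac Kn\Big)\le\frac{CK}n,$$
where we used $n\varepsilon\le p$. Any remaining records are ignored.

This defines $F_S$ for every dataset $S$ over a finite alphabet. By Lemma 4(a) and (b),
$$f_S=\frac{F_S}{C_1JK}$$
is a coupled objective satisfying Assumption 1, for a large absolute constant $C_1$.

*Step 3: the induced mechanism.* Let $\mathcal A$ be private. Given $\theta$, choose independent uniform lifts of $\theta$ and of its anchors in the covers of Lemma 5. They form a dataset $S$. Let $\mathcal M(\theta)=\mathcal A(S)$.

A path in a base graph induces a bijection between the lifts of its endpoints. The following two facts therefore hold.

- (P1) If $\theta,\theta'$ differ by a joint move, then $\mathcal M(\theta)$ and $\mathcal M(\theta')$ satisfy the privacy inequality with parameters $(\varepsilon,\delta)$.
- (P2) Suppose $\theta,\theta'$ differ in only one block, and its position is the same vertex in both. Then the datasets can be coupled to differ in at most $1+2L'$ records. The privacy inequality holds with parameters $(3,\,61\delta/\varepsilon)$.

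Let $\theta$ be uniform and $x\sim\mathcal M(\theta)$. Suppose, for a contradiction, that $\|\nabla F_S(x)\|<\rho$ with probability at least $1/2$.

*Step 4: each label determines a forest.* Let $\mathcal T_k(x)$ be the subgraph of $\Gamma$ induced by
$$\{v:\|u_k-c_J(v)\|\le2\rho\}.$$
The codes of two such vertices differ in at most $4\rho^2h<\kappa h/2$ coordinates. By Lemma 2(b), the codes at the ends of a path with $\kappa h$ edges differ in at least $\kappa h/2$ coordinates. So $\mathcal T_k(x)$ contains no such path, and by the girth bound it is a forest.

Root its components by a fixed rule. By Lemma 4(c) and $2/\sqrt h\le\rho$,
$$\Pr[e_k\in\mathcal T_k(x)]\ge1/2. \tag{14}$$

Let $E_k$ be the event that the position of block $k$ is a vertex $v$ and that $e_k$ joins $v$ to its parent in $\mathcal T_k(x)$. Condition on the other blocks and on the position being $v$. Then $e_k$ is uniform among the 500 edges at $v$, whereas each output names at most one parent edge.

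Use (P2) to compare all 500 states with one fixed choice. The conditional probability of $E_k$ is at most
$$\frac{e^3}{500}+\frac{61\delta}{\varepsilon}\le0.05,$$
because $\delta/\varepsilon\le1/(n\varepsilon)$ is small. Consequently,
$$\Pr[E_k]\le\frac2{L+1}\cdot0.05. \tag{15}$$

*Step 5: tracing.* Obtain $\theta'$ from $\theta$ by an independent uniform joint move. We define a score $Y_k(\theta,\theta';x)$ for each block.

If $e_k\notin\mathcal T_k(x)$, the score is zero. Otherwise number the positions on $e_k$ by $0,\dots,L$, from parent to child. A move from $i$ to $i+1$ scores $(i+1)/(L+1)$, the reverse move scores the negative of this, and staying scores zero.

Let $Y=\sum_kY_k$. Then $|Y|\le K$ and $Y(\theta',\theta;x)=-Y(\theta,\theta';x)$. Averaging over the two possible moves of block $k$ gives
$$\mathbb E[Y_k\mid\theta,x]=\frac{\mathbf 1\{e_k\in\mathcal T_k(x)\}}{2(L+1)}-\frac12\mathbf 1_{E_k}.$$
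Pairwise independence gives $\mathrm{Var}(Y\mid\theta,x)\le K$. Write $Y_+$ and $Y_-$ for the positive and negative parts of $Y$. By (14) and (15),
$$\mathbb EY\ge\frac{0.2K}{L+1},\qquad\mathbb EY_-\le\sqrt K+\frac{0.05K}{L+1}. \tag{16}$$

The pair $(\theta,\theta')$ is exchangeable. By (P1) and antisymmetry,
$$\mathbb EY_+\le e^\varepsilon\,\mathbb EY_+(\theta,\theta';\mathcal M(\theta'))+\delta K=e^\varepsilon\,\mathbb EY_-+\delta K.$$
Now use $e^\varepsilon-1\le2\varepsilon\le2$ and $\delta K\le\varepsilon\sqrt K$. Together with (16), this yields
$$\frac{0.2K}{L+1}\le3\varepsilon\sqrt K+\frac{0.1K}{L+1}.$$
Thus $L+1\ge\sqrt K/(30\varepsilon)$. This contradicts $L+1\le2L\le\sqrt K/(50\varepsilon)$.

It follows that $\|\nabla F_S(x)\|\ge\rho$ with probability greater than $1/2$. For some dataset $S$,
$$\mathbb E\|\nabla f_S(\mathcal A(S))\|\ge\frac{\rho}{2C_1JK}\ge\frac c{\log n}\Big(\frac{\sqrt p}{n\varepsilon}\Big)^{2/3}.$$

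*Step 6: the other ranges.* If $p<n\varepsilon$, use only $n_0=\lfloor p/\varepsilon\rfloor$ records and multiply the objective by $n_0/n$. Condition (13) holds for $n_0$, and the lower bound becomes
$$\frac{n_0}n\cdot\frac{c\,p^{-1/3}}{\log n}\ge\frac{c'\,p^{2/3}}{n\varepsilon\log n}.$$

If $n\varepsilon<C_0\sqrt p$, use only $\lfloor(n\varepsilon/C_0)^2\rfloor$ coordinates. Condition (13) holds in this dimension, and the lower bound is $c/\log n$. This proves part (a). ∎

### B.2 The Upper Bound

This is the argument of [4, 7]. We include it to check that it uses only Definition 1. The case $\alpha\ge1$ is immediate, so assume $\alpha<1$.

*Warm start.* Both $\tilde f$ and $\nabla\tilde f$ are 2-Lipschitz, and $\|\nabla\tilde f-\nabla f_S\|\le\alpha$. By Assumption 1, $\tilde f$ has a minimizer of norm at most $1+1/\alpha\le2n$.

For a score of sensitivity $1/n$ on a finite set $\mathcal X$, the sampling rule of Step 2 is $(\varepsilon/2,0)$-private. Its expected excess over the best point of $\mathcal X$ is at most $4\log|\mathcal X|/(n\varepsilon)$ [8]. Here $\log|\mathcal X|\le Cp\log n$. So in both branches of Step 2,
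$$\mathbb E\tilde f(x_0)-\inf\tilde f\le C\psi.$$

*Privacy.* An adaptive sequence of Gaussian releases, with sensitivities $\Delta_t$ and coordinate variances $\varsigma_t^2$, is $(\omega+2\sqrt{\omega\ell},\delta)$-private for $\omega=\sum_t\Delta_t^2/(2\varsigma_t^2)$ [17].

By Definition 1, gradients have sensitivity $1/n$, and gradient differences over a step have sensitivity $\alpha/n$. Thus
$$\omega\le\Big(\frac Tq+1\Big)\frac p{2n^2\alpha^2}+\frac{Tpq}{2n^2}\le C\Big(\frac\psi\alpha+1\Big)\frac p{n^2\alpha^2}\le\frac{\varepsilon^2}{100\,\ell},$$
provided the constant in $\alpha$ is large. The loop is therefore $(\varepsilon/2,\delta)$-private, and the whole algorithm is $(\varepsilon,\delta)$-private.

*Accuracy.* The error $\zeta_t=v_t-\nabla\tilde f(x_t)$ is the sum of the noises since the last full gradient. Hence $\mathbb E\|\zeta_t\|^2\le2\alpha^2$. Smoothness gives
$$\tilde f(x_{t+1})\le\tilde f(x_t)-\alpha\|\nabla\tilde f(x_t)\|+2\alpha\|\zeta_t\|+\alpha^2.$$
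Summing over $t$ and taking expectations,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f_S(x_t)\|\le\frac{C\psi}{\alpha T}+5\alpha\le C\alpha.$$
Finally, $\ell\ge\log n$ implies $\min\{1,\alpha\}\le C\alpha_*\ell^{2/3}$. This proves part (b). ∎
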